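# Incentivized Learning from Anonymous Ratings: Regret Versus the Number of Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that learns about products from the ratings of heterogeneous users. Each of $N$ arms has an unknown attribute vector in the unit ball of $\mathbb R^d$. Agents have private linear preferences, drawn independently from an unknown distribution on the same ball. A principal displays one vector per arm, which agents take at face value, and may attach payments. She observes only the chosen arm and a bounded scalar rating.

Suppose that the second-moment matrix of the preferences is at least $\lambda I$. For every $1\le B\le\sqrt T$, we give an algorithm that offers payments in $O((N+d)dB)$ of the $T$ steps and has regret $\tilde O((Nd)^4T/(\lambda^2B))$, both in expectation. Square-root regret is thus possible without ever seeing a preference vector.

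We also prove that the payments are necessary. Already for $N=d=2$ and constant $\lambda$, regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(\sqrt T)$ paid steps. When $N$, $d$ and $1/\lambda$ may be polylogarithmic in $T$, the optimal regret with $B$ paid steps is $\sqrt T+T/(B+1)$, up to a factor $T^{o(1)}$. The lower bounds hold even when every arm is best for a quarter of the population. Heterogeneity then gets every arm pulled, but payments are still needed to measure how strongly agents prefer what they choose.

**Keywords:** Incentivizing Exploration, Multi-Armed Bandits, Learning from Ratings

## 1. Introduction

A platform that lists restaurants or hotels learns about them from its users, who choose for their own benefit. The literature on incentivizing exploration asks how the platform, or *principal*, can make such users produce the information it needs. Kremer et al. (2014) and Mansour et al. (2015) use her control over information, and Frazier et al. (2014) use payments.

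Chen, Frazier and Kempe (2018) showed that heterogeneous preferences can nearly remove the problem. In their model, arms have attribute vectors and agents have private linear utilities. If every arm is best for some fraction of the agents and near-ties are rare, then regret is polylogarithmic in the horizon and total payments are bounded.

That result needs each review to reveal a noisy copy of the arm's *entire attribute vector*, and its algorithm uses the distribution of preferences. Most feedback is a single rating. A rating mixes the attributes of the product with the unobserved tastes of its author, and the authors select themselves. Recovering the attributes is then a regression problem in which the regressors are never seen and their distribution is unknown. We ask whether a market can learn from such data, and whether it can still do so almost for free.

Earlier work avoids at least one of these difficulties. Schmit and Riquelme (2018) and Acemoglu et al. (2022) study selection effects in ratings when the private part of the utility is additive. Immorlica et al. (2019) treat finitely many private types with a known prior. Agrawal and Tulabandhula (2020) use payments, but form their estimates from the users' context vectors.

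The closest work is that of Hanna et al. (2022), on linear bandits whose contexts stay with the users. When the context distribution is *known*, they obtain square-root regret from rewards alone, by broadcasting a parameter on which users act greedily. When it is unknown, their users must each transmit a number of bits proportional to the dimension. Our agents transmit nothing about their types. They choose from a menu and leave a rating.

Our model, defined in Section 2, keeps the arms, utilities and payments of Chen et al. In each step the principal displays an attribute vector for every arm, and the agent maximizes his displayed utility plus payment. A step is *paid* if any payment is offered. Informally, our main theorem is the following.

**Theorem 1 (informal)** *Suppose that agents trust the display, and that their unknown preference distribution has a nondegenerate second-moment matrix. If the numbers of arms and attributes and the inverse of the least eigenvalue may be polylogarithmic in $T$, then the optimal worst-case regret with $B$ paid steps is*
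$$T^{\pm o(1)}\left(\sqrt T+\frac{T}{B+1}\right).$$
*With two arms, two attributes and a sufficiently small constant lower bound on the eigenvalues, $\tilde\Theta(\sqrt T)$ paid steps are necessary and sufficient for regret $\tilde O(\sqrt T)$.*

Payments have a different role here than in earlier work. An unpaid choice depends only on the direction of a preference vector. Its length, which says how much the agent has at stake, can be arranged to hide the arms' attributes from the ratings. A payment exposes the length.

The main tool for the upper bound is a randomized menu that we call a *probe*. From one choice by one agent, it estimates how his best displayed utility differs between two displays, up to a linear term. Its noise is proportional to the distance between the displays, so probes become more precise as the principal learns.

## 2. Preliminaries

There are $N\ge2$ arms with unknown attribute vectors $\mu_i\in\mathbb R^d$, $\|\mu_i\|\le1$. Agent $t=1,\dots,T$ has a private type $\theta_t$, drawn independently from an unknown distribution $f$ on the unit ball. The horizon $T\ge4$ is known.

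In step $t$, the principal posts a *menu*, consisting of exactly one vector $w_{t,i}\in\mathbb R^d$ and one payment $c_{t,i}\ge0$ for each arm. The agent pulls
$$i_t\in\operatorname{argmax}_i\ (\theta_t\cdot w_{t,i}+c_{t,i}),$$
with ties going to the lowest index. The principal observes $i_t$ and a rating $y_t\in[-1,1]$. Given the past, the menu and the type, the rating has mean $\theta_t\cdot\mu_{i_t}$.

The regret is $R_T=\sum_t(\max_i\theta_t\cdot\mu_i-\theta_t\cdot\mu_{i_t})$, and $P_T$ is the number of paid steps. A *relative payment* $c\in\mathbb R$ for arm $j$ means offering $c$ for arm $j$ if $c\ge0$, and offering $-c$ for every other arm if $c<0$.

**Assumption 1 (Nondegenerate preferences)** $\Sigma:=\mathbb E[\theta\theta^\top]\succeq\lambda I$ *for some $\lambda>0$.*

The algorithm does not know $\lambda$. We allow near-ties, and we allow arms that are nobody's best.

**Why the principal chooses the display.** Scalar ratings provide no average attribute vector to show, and showing posterior means can fail under every payment scheme. For example, let $\theta$ be uniform on $\{e_1,e_2\}$, let $(\mu_1,\mu_2)$ be $(e_1,e_2)$ or $(e_2,e_1)$ with equal probability, and let ratings be noiseless. Both posterior means are $(\frac12,\frac12)$, so both types respond to payments identically. Ratings are then fair coins in both instances, and the posterior never moves.

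**Why we count paid steps.** Multiplying a menu by a positive constant changes no choice, so amounts of money are meaningful only relative to the scale of the display. The count $P_T$ does not depend on that scale. If menus are normalized so that the longest displayed vector has length 1, every payment of our algorithm can be capped at 3.

**Notation and roles of parameters.** Let $k=Nd$. We stack the arms' vectors into $\mu,w\in\mathbb R^k$ and write
$$h_\theta(w)=\max_i\theta\cdot w_i,\qquad \Lambda=100\ln(2kT).$$
The key parameters are $T$ and $B$. We track the polynomial dependence on $N,d,1/\lambda$ but do not optimize it. The notation $\tilde O$ hides absolute constants and powers of $\Lambda$.

## 3. Overview of Results and Discussion

Algorithm 1, given in Section 4, has the following guarantee.

**Theorem 2** *Under Assumption 1, for every integer $1\le B\le\sqrt T$, Algorithm 1 satisfies*
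$$\mathbb E[P_T]\le(Nd+d^2+1)B,\qquad \mathbb E[R_T]=\tilde O\left(\frac{(Nd)^4}{\lambda^2}\cdot\frac TB\right).$$

The lower bounds, proved in Appendix A, apply to all policies, whatever they display and however much they pay in a paid step. Let $\mathcal I_d$ be the set of two-arm instances in dimension $d$ in which ratings are $\pm1$, Assumption 1 holds with $\lambda=1/(768d^2)$, and each arm is best for at least a quarter of the agents.

**Theorem 3** *Let $T$ be sufficiently large and $0\le B\le\sqrt T$. Any policy with $\mathbb E[P_T]\le B$ on all of $\mathcal I_d$ has, on some instance in $\mathcal I_d$,*

*(a) $\mathbb E[R_T]=\Omega\big(T^{2/3}/(B+T^{2/7})^{1/3}\big)$ if $d=2$;*

*(b) $\mathbb E[R_T]\ge T^{1-O(1/\log\log T)}/(B+1)$ for a suitable $d=d(T)\le\log^2T$.*

Regret $\Omega(\sqrt T)$ is unavoidable for any $B$, by the usual two-point argument. Take $d=1$, $\theta$ uniform on $\{\pm1\}$, $\mu_2=0$, $\mu_1=\pm1/(4\sqrt T)$, and ratings in $\{\pm1\}$. The two instances have opposite best arms for every agent and cannot be reliably distinguished in $T$ steps.

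For the next statement, apply Theorem 2 with parameter $\lfloor\min\{\sqrt T,B/(Nd+d^2+1)\}\rfloor$, or use $R_T\le2T$ if this is zero.

**Corollary 4** *Over instances satisfying Assumption 1 with $N,d,1/\lambda\le\log^5T$, the minimax expected regret subject to $\mathbb E[P_T]\le B$ is $T^{\pm o(1)}(\sqrt T+T/(B+1))$, uniformly in $0\le B\le T$.*

In particular, no payment-free policy has regret $\mathrm{poly}(N,d,1/\lambda)\,T^{1-\delta}$ for a fixed $\delta>0$. This is due to $f$ being unknown, since for known $f$ the algorithm of Hanna et al. (2022) needs no payments.

The rate $T/B$ has a simple explanation. About $B$ paid steps locate $\mu$ to within $\rho\approx B^{-1/2}$. Displaying that estimate from then on only guarantees regret $T\rho$, which leads to the rate $T^{2/3}$. Within radius $\rho$, however, a probe has noise $\tilde O(\rho)$. Probing a fraction $B/T$ of the agents gives importance-weighted estimates of variance about $\rho^2T/B=T/B^2$. At $B=\sqrt T$, these are as precise as the ratings themselves.

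## 4. Main Algorithm and Analysis

The algorithm has two stages. The first uses simple paid experiments to find a center $m_1$ and a radius $\rho$. The second displays Gaussian perturbations of a moving center, and occasionally replaces the display by a probe.

**Stage 1.** An *experiment* $(i,v)$ displays $v$ for arm $i$ and $0$ for the other arms. It offers relative payment $-U$ for arm $i$, with $U$ uniform on $[-1,1]$. Let $X$ indicate that arm $i$ is pulled, and let $\xi$ be a fresh uniform sign.

- For each $i$ and $l$, let $\hat b_{i,l}$ be the average of $2\xi Xy$ over $B$ experiments $(i,\xi e_l)$.
- For each $l\le l'$, let $\hat\Sigma_{ll'}=\hat\Sigma_{l'l}$ be the average of $8\xi UX$ over $B$ experiments $(1,(e_l+\xi e_{l'})/2)$.

Let $\hat\lambda$ be the least eigenvalue of $\hat\Sigma$. If $\hat\lambda\le0$, the algorithm posts arbitrary unpaid menus from then on. Otherwise it sets
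$$m_{1,i}=\hat\Sigma^{-1}\hat b_i,\qquad \rho=64d\sqrt{N\Lambda/B}\,/\hat\lambda .$$

**The probe.** Let $\chi(x)=(\sin x/x)^2$ and $\chi_1=\int_{\mathbb R}|\chi'|<\infty$. Given distinct $m,w\in\mathbb R^k$, put $r=\|w-m\|$. The procedure $\mathrm{Probe}(m,w)$ draws, independently,

- a uniform arm $j$, and $U$ uniform on $[0,1]$;
- a scale $s$, with $\ln s$ uniform on $[-\Lambda,\Lambda]$;
- an odd integer $J$, with $\Pr[J=l]=4/(\pi l)^2$ for $l=\pm1,\pm3,\dots$;
- a number $Z$ with density $|\chi'|/\chi_1$.

It displays $w_i$ for arms $i<j$ and $m_i$ for arms $i>j$. For arm $j$ it displays
$$m_j+\alpha(w_j-m_j),\qquad \alpha=U+\frac{\pi Js}{4r},$$
with relative payment $-sZ$. It returns
$$-\frac6\pi\,\chi_1N\Lambda r\cdot\sin(\pi J/2)\cdot\operatorname{sign}\chi'(Z)\cdot\mathbf 1[\text{arm }j\text{ is pulled}].$$

**Stage 2.** For a sufficiently large absolute constant $C_1$, set
$$q=B/T,\qquad W=4\chi_1N\rho\sqrt k\,\Lambda^{3/2},\qquad V=\sqrt{W^2/q+2},\qquad V'=W/q+2,$$
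$$1/\eta=C_1\big(Vk\sqrt{T\Lambda}+V'k^{3/2}\Lambda^{5/2}\big).$$
We number the steps of this stage from 1. In the analysis we let it run for $T$ steps, which can only increase regret and payments.

> **Algorithm 1: Learning from Ratings**
>
> Run Stage 1 and set $A_1=\rho I_k$. For $t=1,2,\dots$:
>
> 1. Draw $\gamma\sim\mathcal N(0,I_k)$ and put $w=m_t+A_t\gamma$.
> 2. With probability $q$, set $\hat v=\mathrm{Probe}(m_t,w)/q$ and $\hat y=0$. Otherwise, display $w$ without payments, and set $\hat y=y_t/(1-q)$ and $\hat v=0$.
> 3. If $\|\gamma\|^2>k\Lambda$, reset $\hat v=\hat y=0$.
> 4. Put $\hat G_t=\hat v(\gamma\gamma^\top-I)$ and $\hat u_t=\big(\hat y+\hat v(\|\gamma\|^2-k-2)\big)\gamma$.
> 5. Put $A_{t+1}=A_t(I+\eta\hat G_t)^{-1}$ and $m_{t+1}=m_t+\eta A_{t+1}\hat u_t$. Skip this update if the inverse does not exist.

Acting on a perturbed parameter is the idea of linear Thompson sampling (Agrawal and Goyal, 2013). Adapting a Gaussian through derivative estimates built from function values is in the spirit of Lattimore and György (2023). Here, however, regret is not a convex function of the display. What we use instead is that the mean rating is a *tangent plane* of the convex function $h_\theta$, evaluated at $\mu$.

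The analysis has two parts. First, the normalized error
$$z_t=A_t^{-1}(\mu-m_t)$$
is a martingale up to negligible bias, so it stays small. Second, while it is small, regret is offset by a proportional expected decrease of $\ln\det A_t$. Proofs omitted from this section appear in the appendices.

### 4.1. General Lemmas

**Lemma 5** *The output of $\mathrm{Probe}(m,w)$ is at most $2\chi_1N\Lambda\|w-m\|$ in absolute value. If $\|m_i\|,\|w_i\|\le D$ for all $i$, then for every type $\theta$ its expectation is within $N(1+D^2)e^{-\Lambda}$ of*
$$h_\theta(w)-h_\theta(m)-\tfrac12\textstyle\sum_j\theta\cdot(w_j-m_j).$$

Measuring surplus by integrating demand over prices is classical (Small and Rosen, 1981). Done directly, it has noise of constant order even when $w$ is close to $m$. The probe gains the factor $\|w-m\|$ by varying the display and the payment together, using M. Riesz's interpolation formula for band-limited functions (see Boas, 1954).

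**Lemma 6** *Let $g:\mathbb R^k\to\mathbb R$ be convex and Lipschitz, $z\in\mathbb R^k$, and $\gamma\sim\mathcal N(0,I)$. Put $\ell(\gamma)=g(\gamma)+\nabla g(\gamma)\cdot(z-\gamma)$ and $G=\mathbb E[\nabla g(\gamma)\gamma^\top]$. Let $\tilde g$ differ from $g$ by an affine function. Then*

*(i) $G=\mathbb E[\tilde g(\gamma)(\gamma\gamma^\top-I)]\succeq0$;*

*(ii) $Gz=\mathbb E\big[\big(\ell(\gamma)+\tilde g(\gamma)(\|\gamma\|^2-k-2)\big)\gamma\big]$;*

*(iii) if $\|z\|\le\frac12$, then $g(z)-\mathbb E[\ell(\gamma)]\le2\operatorname{tr}G$.*

In step $t$ we apply this lemma with $g(\gamma)=h_{\theta_t}(m_t+A_t\gamma)$ and $z=z_t$, and call the resulting matrix $G_t$. Suppose that the agent pulls arm $i$ when $w=m_t+A_t\gamma$ is displayed without payments. Let $x\in\mathbb R^k$ have $\theta_t$ in block $i$ and zeros elsewhere. Almost surely,
$$\nabla g(\gamma)=A_t^\top x,\qquad \ell(\gamma)=x\cdot\mu=\theta_t\cdot\mu_i,\qquad g(z_t)=h_{\theta_t}(\mu).\tag{1}$$
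Thus $\ell(\gamma)$ is the mean rating, and (iii) bounds the expected regret of an unpaid step.

### 4.2. Bounding the Estimation Error

**Lemma 7** *Suppose that Assumption 1 holds and $B\ge1024d^2\Lambda/\lambda^2$. With probability at least $1-1/T$, Stage 1 gives*
$$\|m_1-\mu\|\le\rho/4,\qquad 0<\rho\le\min\big\{4\sqrt N,\ 100d\sqrt{N\Lambda/B}/\lambda\big\}.$$

We analyze Stage 2 under the conditions
$$k\le B\le T/2,\qquad 0<\rho\le4\sqrt N,\qquad\|m_1-\mu\|\le\rho/4.\tag{2}$$
Write $\mathbb E_t$ for expectation given the past and $\theta_t$. This part of the analysis does not use the distribution of the types.

Call step $t$ *regular* if $\|A_t\|\le2\rho$ and $\|z_t\|\le\frac12$. Let $\tau$ be the first irregular step, or $T+1$ if there is none.

**Lemma 8** *Under (2), in every regular step, with $\beta=(kT)^{-2}$,*
$$\|\mathbb E_t\hat G_t-G_t\|\le\beta,\qquad\|\mathbb E_t\hat u_t-G_tz_t\|\le\beta,$$
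$$\mathbb E_t\hat G_t^2\preceq V^2(k+1)I,\qquad\mathbb E_t\|\hat u_t\|^2\le7V^2k^2,\qquad\|\hat G_t\|,\|\hat u_t\|\le V'(k\Lambda)^{3/2}.$$

In particular, $\eta\|\hat G_t\|\le\frac14$ in regular steps, so their updates are never skipped.

**Lemma 9** *Under (2), $\Pr[\tau\le T]\le1/T$.*

**Proof** We use the matrix Freedman inequality (Tropp, 2011). Consider a symmetric $n\times n$ matrix martingale starting at 0, whose increments have norm at most $R$ and whose predictable quadratic variation has norm at most $\sigma^2$. Its largest eigenvalue ever reaches $x$ with probability at most $n\exp(-x^2/(2\sigma^2+2Rx/3))$. By dilation, the same holds for the norm of a martingale in $\mathbb R^k$, with $n=k+1$ and $\sigma^2$ bounding the sum of the conditional mean squared norms of the increments. We stop all processes at $\tau$.

The update rule gives
$$z_{t+1}=(I+\eta\hat G_t)z_t-\eta\hat u_t=z_t+\eta(\hat G_tz_t-\hat u_t).$$
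By Lemma 8, the conditional means of the increments have total norm at most $2\eta T\beta\le\frac18$. For the martingale part, both $\sigma^2=O(\eta^2TV^2k^2)$ and $R=O(\eta V'(k\Lambda)^{3/2})$ are $O(1/(C_1\Lambda))$. For large $C_1$, that part stays below $\frac18$ except with probability $(k+1)e^{-\Lambda}$. As $\|z_1\|\le\frac14$, we then have $\|z_t\|\le\frac12$ for all $t\le\tau$.

Next let $\Psi_t=A_tA_t^\top/\rho^2$, so that $\Psi_1=I$. Its increment is $X_t=A_tY_tA_t^\top/\rho^2$, where $Y_t=(I+\eta\hat G_t)^{-2}-I$. Since $\eta\|\hat G_t\|\le\frac14$, scalar inequalities applied to the eigenvalues give
$$Y_t\preceq-2\eta\hat G_t+6\eta^2\hat G_t^2,\qquad Y_t^2\preceq16\eta^2\hat G_t^2.$$
Using $G_t\succeq0$ and $\|A_t\|\le2\rho$, we obtain
$$\mathbb E_tX_t\preceq O(\eta\beta+\eta^2V^2k)I,\qquad\mathbb E_tX_t^2\preceq O(\eta^2V^2k)I,\qquad\|X_t\|=O(\eta V'(k\Lambda)^{3/2}).$$
For large $C_1$, the conditional means sum to at most $I$. The martingale part stays below $I$ except with probability $ke^{-\Lambda}$. Then $\Psi_t\preceq3I$, so $\|A_t\|\le2\rho$ for all $t\le\tau$.

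Outside the two exceptional events, $\tau\le T$ would make step $\tau$ regular, a contradiction. ∎

### 4.3. Bounding the Total Regret

**Lemma 10** *Under (2), the expected regret of Stage 2 is*
$$\tilde O\big(k^2\sqrt T+Nk^{5/2}\rho\,T/\sqrt B+B\big).$$

**Proof** Probes contribute at most $2qT=2B$. By Lemma 9, the steps from $\tau$ on contribute at most 2. By (1) and Lemma 6(iii), the remaining steps contribute at most $2\mathbb E\sum_{t<\tau}\operatorname{tr}G_t$.

Let $F_t=\rho A_t^{-1}$, so $F_1=I$ and $F_{t+1}=(I+\eta\hat G_t)F_t$. From $\ln(1+x)\ge x-x^2$ for $|x|\le\frac14$ and Lemma 8,
$$\eta\,\mathbb E\sum_{t<\tau}\operatorname{tr}G_t\le\mathbb E\ln\det F_\tau+T\big(\eta k\beta+\eta^2V^2k(k+1)\big)\le\mathbb E\ln\det F_\tau+O(1).\tag{3}$$

To bound the determinant, let $\phi_t$ be the squared Frobenius norm of $F_t$. By (1), $G_t=A_t^\top\mathbb E_t[x\gamma^\top]$ with $\|x\|\le1$. Hence
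$$\operatorname{tr}(F_t^\top G_tF_t)=\rho\,\mathbb E_t[\gamma^\top F_tx]\le\rho\,\mathbb E_t\|F_t^\top\gamma\|\le\rho\sqrt{\phi_t}.$$
In a regular step, it follows that
$$\mathbb E_t\phi_{t+1}\le\big(1+2\eta\beta+\eta^2V^2(k+1)\big)\phi_t+2\eta\rho\sqrt{\phi_t}\le(1+3/T)\phi_t+\rho^2.$$
The last inequality uses $2\eta\rho\sqrt{\phi_t}\le\phi_t/T+\eta^2T\rho^2$. Therefore $\mathbb E\phi_\tau\le e^3(k+\rho^2T)$.

By the AM–GM inequality, $\ln\det F_\tau\le\frac k2\ln(\phi_\tau/k)$. Jensen's inequality and (3) now give
$$\mathbb E\sum_{t<\tau}\operatorname{tr}G_t=O(k\Lambda/\eta)=\tilde O\big(k^2V\sqrt T+k^{5/2}V'\big).$$
Finally, substitute $V\sqrt T\le WT/\sqrt B+\sqrt{2T}$, $V'=WT/B+2$ and $W=\tilde O(N\rho\sqrt k)$, and use $k\le B$. ∎

**Proof of Theorem 2** Stage 1 has at most $(Nd+d^2)B$ steps, and Stage 2 has at most $B$ probes in expectation. This gives the bound on $P_T$.

If $B<1024k^2\Lambda/\lambda^2$, the regret bound follows from $R_T\le2T$. Otherwise Lemma 7 applies. Except with probability $1/T$, condition (2) holds with $\rho=\tilde O(d\sqrt N/(\lambda\sqrt B))$. By Lemma 10, the total expected regret is
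$$\tilde O\Big(k^2B+k^2\sqrt T+\frac{N^{3/2}d\,k^{5/2}}{\lambda}\cdot\frac TB\Big).$$
Since $B\le\sqrt T\le T/B$ and $\lambda\le1$, this is $\tilde O(k^4T/(\lambda^2B))$. ∎

In the second case, the proof also shows that the unpaid displays are nearly truthful. With high probability, all of them are within $\tilde O(\rho\sqrt k)$ of $\mu$. For $B=\lfloor\sqrt T\rfloor$, this distance is $\tilde O(k^{3/2}T^{-1/4}/\lambda)$.

### 4.4. Bounds Without Distributional Assumptions

Only Stage 1 uses Assumption 1 or the independence of the types. Without them, we still obtain regret of order $T^{2/3}$.

**Theorem 11** *Let each type be an arbitrary point of the unit ball, chosen with knowledge of the past but not of the current step's random draws. For $1\le B\le T/2$, Stage 2 started from $m_1=0$ and $\rho=4\sqrt N$ has $\mathbb E[P_T]\le B$ and $\mathbb E[R_T]=\tilde O((Nd)^4T/\sqrt B+B)$.*

**Proof** The expected number of probes is $B$. The regret bound is trivial for $B<k$. Otherwise (2) holds, and Lemma 10 applies. ∎

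## 5. Conclusion

With a trusted display and nondegenerate preferences, anonymous ratings and occasional payments suffice for square-root regret. They do so with polynomial dependence on the other parameters, and without knowledge of the population. The bounded payments possible under vector feedback do not carry over. Square-root regret requires about $\sqrt T$ paid steps, even with two popular arms and two attributes.

Three questions remain open. For fixed $d$ and $B$ well below $\sqrt T$, there is a gap between Theorem 2 and Theorem 3(a). We do not know whether square-root regret is possible without Assumption 1. Finally, our lower bounds count paid steps, and the trade-off for total money under a fixed display scale may be different.

## Appendix A. The Lower Bounds

We construct instances that share one distribution of preference *directions*, so that unpaid choices cannot distinguish them. The lengths of the types are then chosen to make unpaid ratings nearly uninformative too.

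### A.1. A General Construction

Write $u=(u_0,u')\in\mathbb R\times\mathbb R^{d-1}$. A *family* consists of

- a distribution $\nu$ on the unit ball of $\mathbb R^d$;
- vectors $\delta_0=0,\delta_1,\dots,\delta_M\in\mathbb R^{d-1}$, with nonnegative entries and norm at most 1;
- functions $\kappa_0,\dots,\kappa_M$ of $u$, with values in $(0,1]$.

A *cut* is a set $H=\{u:v\cdot u\ge0\}$, for any $v\in\mathbb R^d$. Define
$$\sigma_a(u)=\kappa_a(u)(\delta_a\cdot u'-u_0),\qquad\mathrm{loss}_a(H)=\mathbb E_\nu[(\sigma_a)_+-\sigma_a\mathbf 1_H].$$
The family is *$(\epsilon,\Gamma,Q)$-hard* if $M\ge4$ and

1. $\nu(\kappa_a\ne\kappa_0)\le\epsilon$ for every $a$;
2. every cut has $\mathrm{loss}_a(H)<\Gamma$ for at most one $a\ge1$;
3. every cut has $\frac1M\sum_{a\ge1}\big(\mathbb E_\nu[(\sigma_a-\sigma_0)\mathbf 1_H]\big)^2\le Q$.

**Lemma 12** *There is an absolute constant $c_0>0$ with the following property. Suppose that an $(\epsilon,\Gamma,Q)$-hard family exists, that $B\le T/2$, and that $s,p\in(0,\frac12]$ satisfy*
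$$dB(s^2+p^2\epsilon^2)\le c_0,\qquad Tp^2s^2Q\le c_0.\tag{4}$$
*Then every policy with $\mathbb E[P_T]\le B$ on $\mathcal I_d$ has expected regret at least $Tps\Gamma/(256\sqrt d)$ on some instance in $\mathcal I_d$.*

**Proof** *The instances.* Instance $a\in\{0,\dots,M\}$ has $\mu_1=\frac12(-1,s\delta_a)$, $\mu_2=0$, and ratings in $\{\pm1\}$. There are two kinds of agents.

With probability $p$, the agent is *marginal*. He draws $u\sim\nu$ and has
$$\theta=\frac{\kappa_a(u)}{16\sqrt d}(su_0,u'),\qquad\text{so that}\qquad\theta\cdot\mu_1=\frac{s\,\sigma_a(u)}{32\sqrt d}.$$

Otherwise he is *decided*. He draws $g$ uniformly from the $2d$ vectors $\pm e_0$ and $\pm(e_0+e_l)$, $1\le l<d$. Independently, he draws $R$ with $\Pr[R>x]=(1-4x)_+^2$ for $x\ge0$. His type is
$$\theta=Rg/\omega,\qquad\omega=2|g\cdot\mu_1|\in[1-s,1].$$
His utility for arm 1 is $-g_0R/2$, which does not depend on $a$. In instance 0, we have $\omega=1$.

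All types lie in the unit ball, and each arm is best for half of the decided agents. Every $v\in\mathbb R^d$ satisfies
$$\max_g\,g\cdot v\ge\|v\|/(2\sqrt d),\tag{5}$$
because each coordinate of $v$ is at most twice this maximum in absolute value. As $\mathbb ER^2=1/96$, we get $\mathbb E(\theta\cdot v)^2\ge\frac12\cdot\frac1{96}\cdot\frac1d\cdot\frac{\|v\|^2}{4d}$. So all the instances belong to $\mathcal I_d$.

*Information in one step.* Fix a menu, and put $v=w_1-w_2$ and $c=c_1-c_2$. Arm 1 is pulled exactly when $\theta\cdot v+c\ge0$. Let $\mathsf P_a$ be the law of the observation $(i,y)$ in instance $a$. Write $\mathsf P_a-\mathsf P_0=\Delta_{\rm dec}+\Delta_{\rm mar}$ for the contributions of the two kinds of agents.

Mean ratings lie in $[-\frac12,\frac12]$, so $\mathsf P_a(i,y)\ge\mathsf P_a(i)/4$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_a)\le8\sum_{i,y}\frac{\Delta_{\rm dec}(i,y)^2+\Delta_{\rm mar}(i,y)^2}{\mathsf P_a(i)},\tag{6}$$
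with $0/0=0$.

No menu can isolate the marginal agents. They have $|\theta\cdot v|\le\|v\|/(16\sqrt d)$. By (5), a decided agent with a suitable $g$ and $R\ge\frac18$ reaches this value with either desired sign. Hence
$$\Delta_{\rm mar}(i,y)\ne0\quad\Longrightarrow\quad\mathsf P_a(i)\ge\frac12\cdot\frac1{2d}\cdot\frac14=\frac1{16d}.\tag{7}$$

*The case $c=0$.* Choices depend only on directions, so $\Delta_{\rm dec}=0$. A marginal agent pulls arm 1 exactly when $u$ is in the cut $H=\{u:(sv_0,v')\cdot u\ge0\}$. Thus $\Delta_{\rm mar}(2,y)=0$ and
$$|\Delta_{\rm mar}(1,y)|=\frac{ps}{64\sqrt d}\,\big|\mathbb E_\nu[(\sigma_a-\sigma_0)\mathbf 1_H]\big|.$$
By (6), (7) and property 3, the divergence averaged over $a\ge1$ is at most $p^2s^2Q$.

*The case $c\ne0$.* Couple instances 0 and $a$ through the same $u,g,R$. A marginal agent has the same type in both except with probability $\epsilon$, and for a fixed type the mean rating changes by at most $s$. So $|\Delta_{\rm mar}|\le p\epsilon+s$.

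A decided agent's rating of a given arm has the same law in both instances. So $|\Delta_{\rm dec}|$ is at most the probability that the agent is decided and his choice differs.

Let $i^*$ be the arm with the lower payment. At least half of the directions $g$ never lead to $i^*$, so the other arm has probability at least $\frac14$. For a direction that can lead to $i^*$, put $x=|c|/|g\cdot v|$. The agent pulls $i^*$ with probability $\pi_a=(1-4\omega x)_+^2$ in instance $a$ and $\pi_0=(1-4x)_+^2$ in instance 0, and these events are nested. If $\pi_a>0$, then $4x\le2$, so
$$\sqrt{\pi_a}-\sqrt{\pi_0}\le4x(1-\omega)\le2s,\qquad\pi_a-\pi_0\le4s\sqrt{\pi_a}.$$
Averaging over $g$ and applying Jensen's inequality gives $|\Delta_{\rm dec}|\le4s\sqrt{\mathsf P_a(i^*)}$. By (6) and (7), the divergence is $O(d(s^2+p^2\epsilon^2))$.

*Summing over steps.* By the chain rule, the divergence from the transcript in instance 0 to the transcript in instance $a$, averaged over $a\ge1$, is at most
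$$Tp^2s^2Q+O\big(dB(s^2+p^2\epsilon^2)\big).$$
For small $c_0$ this is at most $\frac18$. By Pinsker's inequality, the average total variation distance is at most $\frac14$.

Let $Y_a$ count the steps with $c=0$ whose cut has $\mathrm{loss}_a\ge\Gamma$. By property 2, the average of $\mathbb E_0Y_a$ over $a\ge1$ is at least $(T-B)(1-1/M)\ge3T/8$. So $\mathbb E_aY_a\ge T/8$ for some $a$. In instance $a$, each step counted by $Y_a$ has conditional expected regret at least $ps\Gamma/(32\sqrt d)$. ∎

### A.2. Proof of Theorem 3(a)

Let $u=(x,1)/\sqrt2$, with $x$ uniform on $[0,1]$. For $1\le a\le M$, let $I_a=(\frac{a-1}M,\frac aM)$ and let $\delta_a$ be its midpoint. Put $\kappa_0\equiv M^{-3}$. Let $\kappa_a$ equal 1 on $I_a$ and $M^{-3}$ elsewhere. Then $\sigma_a=\kappa_a\cdot(\delta_a-x)/\sqrt2$.

A cut is a threshold set in $x$, so it splits at most one interval $I_a$. If it does not split $I_a$, it errs on half of $I_a$, and $\mathrm{loss}_a\ge1/(12M^2)$. Since $\sigma_a$ integrates to zero over $I_a$,
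$$\big|\mathbb E_\nu[(\sigma_a-\sigma_0)\mathbf 1_H]\big|\le2M^{-3}+M^{-2}\,\mathbf 1[H\text{ splits }I_a].$$
For $M\ge4$, the family is therefore $(1/M,\ 1/(12M^2),\ 4M^{-5})$-hard.

Replacing $B$ by $\max\{B,T^{2/7}\}$, we may assume $T^{2/7}\le B\le\sqrt T$. For a small constant $c>0$, take
$$M=4\big\lceil(T/B^2)^{1/3}\big\rceil,\qquad s=c/\sqrt B,\qquad p=sM.$$
Then $p\le8cT^{1/3}B^{-7/6}\le8c$. The left-hand sides in (4) are at most $4c^2$ and $c^4$. Lemma 12 gives regret $\Omega(Ts^2/M)=\Omega(T^{2/3}B^{-1/3})$. ∎

### A.3. Proof of Theorem 3(b)

We use Feldman's (2011) idea of deleting the low-degree Fourier coefficients of a conjunction. He realizes the deletion by changing the distribution of examples. Choices would reveal such a change, so we realize it through the lengths of the types.

Let $j\ge12$ be the least multiple of 4 with $j^{j/4}\ge T$, so $j=O(\log T/\log\log T)$. Take a prime $\ell\in[j,2j]$ and let $d=j\ell+1$, which is at most $\log^2T$ for large $T$. Index the coordinates of $u'$ by $\{1,\dots,j\}\times\mathbb F_\ell$.

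Let $S_1,\dots,S_M$ be the graphs on $\{1,\dots,j\}$ of the polynomials over $\mathbb F_\ell$ of degree at most $j/4$. Each has $j$ elements, any two share at most $j/4$, and $M=\ell^{j/4+1}\ge T$. With $x$ uniform on $\{0,1\}^{d-1}$, put
$$u=\Big(1-\frac1{2j},\ x\Big)\Big/\sqrt d,\qquad\delta_a=\mathbf 1_{S_a}/j.$$
Let $C_a$ be the event that $x_l=1$ for all $l\in S_a$, and let $C_0=\emptyset$. For every $a\ge0$, the quantity $\delta_a\cdot u'-u_0$ is positive exactly on $C_a$, and its absolute value is at least $1/(2j\sqrt d)$.

Define $\psi_0=0$ and, for $a\ge1$,
$$\psi_a(x)=2^{-j}\sum_{I\subseteq S_a,\ |I|>j/4}\ \prod_{l\in I}(2x_l-1).$$
Including all $I\subseteq S_a$ would give $\mathbf 1_{C_a}$. By Hoeffding's bound on the binomial tail, $|\psi_a-\mathbf 1_{C_a}|\le e^{-j/8}<\frac14$. So $2\psi_a-1$ is positive exactly on $C_a$, and its absolute value lies in $[\frac12,\frac32]$. We can therefore choose $\kappa_a$ with values in $(0,1]$ such that
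$$\sigma_a=\frac{2\psi_a-1}{3j\sqrt d}.$$

No index set $I$ occurs in two of the functions $\psi_a$, so they are orthogonal. Their norms are at most 1. Bessel's inequality gives $\sum_a(\mathbb E_\nu[\psi_a\mathbf 1_H])^2\le1$, and property 3 holds with $Q=1/T$.

Next, $\mathrm{loss}_a(H)\ge\nu(H\triangle C_a)/(6j\sqrt d)$, while $\nu(C_a\triangle C_b)\ge2^{-j}$ for distinct $a,b\ge1$. By the triangle inequality, property 2 holds with $\Gamma=2^{-j}/(12j\sqrt d)$. Property 1 holds with $\epsilon=1$.

Take $p=s=c/\sqrt{d(B+1)}$ for a small constant $c>0$. Then (4) holds, and Lemma 12 gives regret
$$\Omega\left(\frac{2^{-j}}{jd^2}\cdot\frac T{B+1}\right)=\frac{T^{1-O(1/\log\log T)}}{B+1}.\qquad∎$$

## Appendix B. Proof of Lemma 5

The bound on the output is immediate. For the expectation, fix $\theta$ and condition on the arm $j$. Put
$$a=\theta\cdot m_j-\max\Big\{\max_{i<j}\theta\cdot w_i,\ \max_{i>j}\theta\cdot m_i\Big\},\qquad b=\theta\cdot(w_j-m_j).$$
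Then $|b|\le r$ and $|a|,|a+b|\le2D$.

Change $m$ into $w$ one arm at a time. The $j$th change increases $h_\theta$ by
$$(a+b)_+-a_+=\tfrac12b+\tfrac12(|a+b|-|a|).$$
It suffices to show that the conditional expectation of the output, divided by $N$, is within $(1+D^2)e^{-\Lambda}$ of $\frac12(|a+b|-|a|)$. We average over the remaining random variables in turn.

*Averaging over $Z$.* Almost surely, arm $j$ is pulled exactly when $Z<(a+\alpha b)/s$. Therefore
$$\mathbb E_Z\big[\chi_1\operatorname{sign}\chi'(Z)\,\mathbf 1[\text{arm }j\text{ is pulled}]\big]=\chi\Big(\frac{a+\alpha b}s\Big)=:F(\alpha).$$

*Averaging over $J$ and $U$.* We have
$$\chi(x)=\int_0^2(1-\omega/2)\cos(\omega x)\,d\omega.\tag{8}$$
So $F$ is an absolutely convergent mixture of exponentials $e^{\mathrm i\omega\alpha}$ with $|\omega|\le\Omega:=2r/s$.

The Fourier series of the triangle wave gives $\mathbb E[\sin(\pi J/2)e^{\mathrm iJx}]=2\mathrm ix/\pi$ for $|x|\le\pi/2$. Taking $x=\pi\omega/(2\Omega)$ and integrating over $\omega$ yields Riesz's formula
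$$F'(U)=\Omega\;\mathbb E_J\Big[\sin(\pi J/2)\,F\Big(U+\frac{\pi J}{2\Omega}\Big)\Big].$$
The argument of $F$ on the right is the probe's $\alpha$. Hence
$$\mathbb E_{U,J}[\sin(\pi J/2)F(\alpha)]=\frac s{2r}\Big(\chi\Big(\frac{a+b}s\Big)-\chi\Big(\frac as\Big)\Big).$$

*Averaging over $s$.* The density of $s$ is $1/(2\Lambda s)$. So the conditional expectation of the output, divided by $N$, equals
$$\frac3{2\pi}\int_{e^{-\Lambda}}^{e^\Lambda}\Big(\chi\Big(\frac as\Big)-\chi\Big(\frac{a+b}s\Big)\Big)\,ds.\tag{9}$$
By (8) and $\int_0^\infty(1-\cos\omega x)x^{-2}dx=\pi\omega/2$, we have $\int_0^\infty(1-\chi(x))x^{-2}dx=\pi/3$. Equivalently,
$$\int_0^\infty(1-\chi(a/s))\,ds=\pi|a|/3.$$
Over the full range $(0,\infty)$, expression (9) would thus equal $\frac12(|a+b|-|a|)$. Since $0\le1-\chi(x)\le\min\{1,x^2/3\}$, the two omitted ranges contribute at most $\frac3{2\pi}(1+4D^2/3)e^{-\Lambda}\le(1+D^2)e^{-\Lambda}$. ∎

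## Appendix C. Proof of Lemma 6

The entries of $\gamma\gamma^\top-I$ and $(\|\gamma\|^2-k-2)\gamma$ are orthogonal to all affine functions of $\gamma$. For the latter, use $\mathbb E[\|\gamma\|^2\gamma\gamma^\top]=(k+2)I$. So we may take $\tilde g=g$.

(i) By Gaussian integration by parts, both expressions for $G$ equal the Hessian at 0 of the smooth convex function $x\mapsto\mathbb Eg(x+\gamma)$.

(ii) Integration by parts also gives $\mathbb E[(\gamma\cdot\nabla g)\gamma]=\mathbb E[g\,(\|\gamma\|^2-k-1)\gamma]$. As $G$ is symmetric,
$$\mathbb E[\ell\gamma]=\mathbb E[g\gamma]+Gz-\mathbb E[(\gamma\cdot\nabla g)\gamma]=Gz-\mathbb E[g\,(\|\gamma\|^2-k-2)\gamma].$$

(iii) The quantity to be bounded is
$$L(z)=g(z)-\mathbb Eg-z\cdot\mathbb E\nabla g+\operatorname{tr}G.$$
Tangent planes lie below $g$, so $L\ge0$ everywhere. Let $e$ be a unit vector parallel to $z$. The conditional mean of $\gamma$ given the sign of $e\cdot\gamma$ is $\pm\sqrt{2/\pi}\,e$. By Jensen's inequality, convexity and $\|z\|\le\sqrt{2/\pi}$,
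$$2\mathbb Eg\ge g(\sqrt{2/\pi}\,e)+g(-\sqrt{2/\pi}\,e)\ge g(z)+g(-z).$$
Therefore $L(z)\le L(z)+L(-z)\le2\operatorname{tr}G$. ∎

## Appendix D. Proof of Lemma 7

In an experiment $(i,v)$ with $\|v\|\le1$, we have $X=\mathbf 1[U<\theta\cdot v]$ almost surely. Thus
$$\mathbb E[X\mid\theta,v]=\frac{1+\theta\cdot v}2,\qquad\mathbb E[UX\mid\theta,v]=\frac{(\theta\cdot v)^2-1}4.$$
Averaging over $\xi$ and $\theta$ gives $\mathbb E\hat b_i=\Sigma\mu_i$ and $\mathbb E\hat\Sigma=\Sigma$.

All summands lie in $[-8,8]$. By the Azuma–Hoeffding inequality, every entry is within $\epsilon_0=8\sqrt{\Lambda/B}$ of its mean, except with total probability at most $2(Nd+d^2)e^{-\Lambda/2}\le1/T$.

On this event, $\|\hat\Sigma-\Sigma\|\le d\epsilon_0\le\lambda/4$, so $\hat\lambda\ge3\lambda/4$. Also $\|\hat b_i-\hat\Sigma\mu_i\|\le2d\epsilon_0$, so
$$\|m_1-\mu\|\le2\sqrt N\,d\epsilon_0/\hat\lambda=\rho/4.$$
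Both upper bounds on $\rho$ follow from $\hat\lambda\ge3\lambda/4$ and $d\epsilon_0\le\lambda/4$. ∎

## Appendix E. Proof of Lemma 8

Call $\gamma$ *good* if $\|\gamma\|^2\le k\Lambda$. This fails with probability at most $2ke^{-\Lambda/2}\le(2kT)^{-49}$.

In a regular step with good $\gamma$, we have $\|w-m_t\|\le2\rho\sqrt{k\Lambda}$, so the probe's output is at most $W$ in absolute value. At most one of $\hat v,\hat y$ is nonzero, both are at most $V'$ in absolute value, and $\mathbb E_t[\hat v^2+\hat y^2\mid\gamma]\le V^2$. The bounds on norms follow directly. The bounds on second moments follow from
$$\mathbb E(\gamma\gamma^\top-I)^2=(k+1)I,\qquad\mathbb E\big[\|\gamma\|^2\big(1+(\|\gamma\|^2-k-2)^2\big)\big]=2k^2+5k.$$

For the means, put
$$\tilde g(\gamma)=g(\gamma)-g(0)-\tfrac12\textstyle\sum_j\theta_t\cdot(A_t\gamma)_j,$$
which differs from $g$ by an affine function. For good $\gamma$, equation (1) gives $\mathbb E_t[\hat y\mid\gamma]=\ell(\gamma)$. Lemma 5 applies with $D=1+\rho+2\rho\sqrt{k\Lambda}\le9k\sqrt\Lambda$, and gives
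$$\big|\mathbb E_t[\hat v\mid\gamma]-\tilde g(\gamma)\big|\le82k^3\Lambda e^{-\Lambda}.$$

If both identities were exact for all $\gamma$, Lemma 6 would give $\mathbb E_t\hat G_t=G_t$ and $\mathbb E_t\hat u_t=G_tz_t$. The probe's error changes each mean by at most $82k^3\Lambda e^{-\Lambda}(k\Lambda)^{3/2}\le\beta/2$.

It remains to account for discarding bad $\gamma$. Since $|\ell|\le1$ and $|\tilde g(\gamma)|\le16k\|\gamma\|$, the integrands in Lemma 6(i) and (ii) have $L^2$ norm at most $1000k^3$. By the Cauchy–Schwarz inequality, discarding changes each mean by at most $1000k^3(2kT)^{-24}\le\beta/2$. ∎
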